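# Exact Recovery of Tensor Robust Principal Component Analysis under Unknown Linear Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery theorems for transform based Tensor Robust Principal Component Analysis (TRPCA) assume that the right linear transform is supplied in advance. We remove this assumption. We define a tensor nuclear norm that refers to no transform and is computed by a semidefinite program of polynomial size. Suppose that an $n\times n\times d$ tensor has low tubal rank and random singular vectors under an unknown invertible transform, not necessarily orthogonal. We prove that minimizing the new norm plus a multiple of the $\ell_1$-norm recovers the tensor, its corruptions and the transform exactly. Any fixed fraction below $1/2$ of the entries may be corrupted at random positions, and this threshold is optimal. For well-conditioned transforms and $d=O(n)$, the tubal rank may be $\sqrt n/\mathrm{polylog}(n)$ with arbitrary singular values, and $n/\mathrm{polylog}(n)$ when the stable ranks of the slices are comparable to it. We also show that incoherence alone cannot give such a guarantee.

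## I. Introduction

Robust PCA [2] separates a low-rank matrix from sparse gross errors by convex optimization. TRPCA asks for the same separation of a tensor $\mathcal X=\mathcal L_0+\mathcal S_0$. In the framework of Kernfeld, Kilmer and Aeron [3], one applies an invertible transform $\mathbf L$ to every tube, and low rank means that all frontal slices of the result have low rank. Lu and Zhou [1] proved exact recovery up to nearly linear tubal rank when $\mathbf L$ is a known multiple of an orthogonal matrix. See [4], [5] for other guarantees with a given transform.

The experiments in [1] show that a wrong transform can ruin the recovery, and finding the right one is left there as future work. Several methods now learn a transform from the data [6]–[8]. To our knowledge, none is proved to find the transform that generated the data.

The question is difficult even without corruption, where it asks for a low-rank basis of a matrix subspace [9]. For slices of rank $r$, the algorithm of Johnston, Lovitz and Vijayaraghavan [10] takes time $n^{O(r)}$. That of Koiran and Oliveira [11] needs the ranks of all slices to sum to at most $n$. TRPCA with the CP nuclear norm [12], [13] needs no transform, but that norm is NP-hard to compute. Its sum-of-squares relaxations were developed for tensor completion by Barak and Moitra [14], Potechin and Steurer [15], and Kivva and Potechin [16], who reach $n^{3/2}/\mathrm{polylog}(n)$ independent random rank-one terms. In the regime of [1], a cubic tensor has up to $n^2/\mathrm{polylog}(n)$ rank-one terms, and all its unfoldings can have full rank.

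We show that this regime can be reached without knowing the transform, by the single convex program
$$\min_{\mathcal L,\mathcal S}\ \|\mathcal L\|_\theta+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal S. \tag{1}$$
The atoms of $\|\cdot\|_\theta$ are whole slices $A\otimes q$, each charged $\|A\|_*+\theta\|A\|_F$. The Frobenius term makes it costly for the rank-one pieces of a slice to use different vectors $q$.

Kong, Lu and Lin [6] use the two terms of this charge separately as criteria for choosing a transform, and their sum resembles the elastic net [18]. Relaxing an atomic norm by sums of squares, and certifying it at planted points, follows [14]–[16]. Fourth moments were used to unmix matrices by Wu and Nadakuditi [17]. Our main technical step glues local inequalities into an exact certificate whose degree depends on neither the rank nor the conditioning of the transform.

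Section II defines the norm. Section III states the recovery guarantee, and Section IV concludes. The main theorem is proved in the Appendix.

## II. Tensor Nuclear Norm under Unknown Linear Transform

### A. Notations

Tensors are real, of size $n\times n\times d$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $v\in\mathbb R^d$, put
$$\mathcal Y(v)=\sum_kv_k\,\mathcal Y(:,:,k),\qquad \|\mathcal Y\|_{\rm u}=\max_{|v|=1}|\mathcal Y(v)|.$$
Thus $\langle\mathcal Y,A\otimes v\rangle=\langle\mathcal Y(v),A\rangle$.

Let $\mathbf L\in\mathbb R^{d\times d}$ be invertible. Let $M=[m_1,\dots,m_d]$ be $\mathbf L^{-1}$ with its columns normalized, and let $G=M^\top M$. A tensor has tubal rank at most $r$ under $\mathbf L$ exactly when it can be written as
$$\mathcal L_0=\sum_{k=1}^dw_k\,A_k\otimes m_k,\qquad A_k=U_k\Sigma_kV_k^\top. \tag{2}$$
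Here $w_k\ge0$, the matrices $U_k,V_k\in\mathbb R^{n\times r}$ have orthonormal columns, and $\Sigma_k$ is nonnegative and diagonal with $|\Sigma_k|=1$. We fix
$$\kappa\ge\max\{2,\ \|M\|^2,\ \|M^{-1}\|^2,\ d/n\},\qquad \zeta=\kappa\log n.$$
Then $|G_{kl}|\le1-1/\kappa$ for $k\ne l$. If $d\le 2n$, every transform allowed in [1] admits $\kappa=2$.

### B. A Tensor Nuclear Norm without a Transform

Take variables $q\in\mathbb R^d$ and $B,C\in\mathbb R^{n\times r}$, subject to
$$|q|^2=1,\qquad B^\top B=C^\top C,\qquad |B^\top B|^2=1. \tag{3}$$
Put $A=BC^\top$ and $\nu=|B|^2$. On real solutions, $A$ ranges over the matrices of rank at most $r$ with $|A|=1$, and $\nu=\|A\|_*$.

A *pseudo-measure* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that is nonnegative on squares and vanishes on polynomial multiples of the equations (3). We do not normalize $\tilde{\mathbb E}1$.

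**Definition 1 (Transform-free tensor nuclear norm).** For $\theta>0$,
$$\|\mathcal L\|_\theta=\min\{\tilde{\mathbb E}[\nu+\theta]\ :\ \tilde{\mathbb E}[A\otimes q]=\mathcal L\}. \tag{4}$$

The equations (3) bound all moments in terms of $\tilde{\mathbb E}1$, so the minimum is attained and defines a norm. Every representation (2), under every transform, gives a feasible measure of cost $\sum_kw_k(\|A_k\|_*+\theta)$. For fixed $D$, problem (1) is a semidefinite program of size polynomial in $n$ and $d$.

## III. TRPCA under Unknown Linear Transform and the Exact Recovery Guarantee

### A. Conditions on the Two Components

**Definition 2 (Corruption of rate $\rho$).** A sign tensor $\mathcal M$ is chosen first and may depend on $\mathcal L_0$. Each entry then belongs to a set $\Omega$ independently with probability $\rho$. The tensor $\mathcal S_0$ is supported on $\Omega$ and has the signs of $\mathcal M$ there. Its magnitudes are arbitrary.

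With a known transform, it suffices that $\mathcal L_0$ be incoherent. With a hidden transform, it does not.

**Proposition 1.** *There are two $n\times n\times4$ tensors, each of tubal rank one and incoherent in the sense of [1] with $\mu=O(1)$ under an orthogonal transform, such that under suitable corruptions of rate $\rho$ every estimator fails on one of them with probability at least $\rho^4/2$.*

*Proof.* Let $u$ be the all-ones vector and $u'=u+e_1$. Let $\mathcal L$ have frontal slices $u'u'^\top,u'u^\top,uu'^\top,uu^\top$. Put $a=(1,-1,-1,1)^\top/2$, $Q=I-2aa^\top$ and $\mathcal L'=\mathcal L\times_3Q$. Under $I$ and $Q$ respectively, these tensors have rank-one slices whose singular vectors have entries at most $2/\sqrt n$.

Since $\mathcal L'=\mathcal L-e_1e_1^\top\otimes a$, they differ in one tube only. Set every corrupted entry to $10$. With probability $\rho^4$ this whole tube is corrupted, and the two observations coincide. ∎

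Some assumption relating different slices is therefore needed. We use the random orthogonal model of Candès and Recht [19] in each slice.

**Definition 3 (Random orthogonal model).** Let $1\le r_0\le r$. In (2), the $U_k$ and $V_k$ are independent and uniformly distributed. The $w_k$ and $\Sigma_k$ are deterministic and satisfy $\|\Sigma_k\|^2\le1/r_0$.

Thus $r_0$ is a lower bound on the stable ranks of the nonzero slices. The choice $r_0=1$ imposes no condition. Singular values may vanish, so the slices may have different ranks.

### B. Main Results

**Theorem 1.** *There are absolute constants $D,\alpha_1,\alpha_2,\alpha_3$ with the following property. Fix $\rho<1/2$ and let $n\ge n_0(\rho)$. Let $\mathbf L$ be any invertible transform, let $\mathcal L_0$ follow Definition 3, and let $\mathcal S_0$ be a corruption of rate $\rho$. Assume*
$$\frac{r^2}{r_0}\le\frac{n}{(\kappa\log n)^{\alpha_3}}, \tag{5}$$
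*and set $\lambda=\zeta^{\alpha_1}\sqrt r/n$ and $\theta=\zeta^{\alpha_2}r/\sqrt n$. Then, with probability at least $1-n^{-10}$:*

*(a) $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer of (1);*

*(b) every pseudo-measure attaining $\|\mathcal L_0\|_\theta$ satisfies $\tilde{\mathbb E}q^{\otimes4}=\sum_kw_km_k^{\otimes4}$.*

Part (b) yields the transform by simultaneous diagonalization [20].

> **Algorithm 1: TRPCA under an unknown transform**
>
> **Input:** $\mathcal X$ and the bounds $r,\kappa$.
>
> 1. Solve (1) to obtain $\mathcal L$, $\mathcal S$ and $\tilde{\mathbb E}$.
> 2. Draw a Gaussian vector $v$. Compute the unit eigenvectors $\hat m_k$ of $\tilde{\mathbb E}[\langle v,q\rangle^2qq^\top]\,(\tilde{\mathbb E}qq^\top)^\dagger$ with nonzero eigenvalue.
> 3. Solve the linear system $\mathcal L=\sum_k\hat A_k\otimes\hat m_k$.

The eigenvalues in step 2 are $\langle v,m_k\rangle^2$ for $w_k>0$, and they are almost surely distinct. So the algorithm returns every nonzero term of (2). If all $w_k>0$, this determines $\mathbf L$ up to the unavoidable scaling and permutation of its rows.

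We comment on the range of the theorem when $\kappa$ is bounded.

1. **Rank.** If $r_0$ is proportional to $r$, then (5) allows $r=n/\mathrm{polylog}(n)$. This matches the known-transform bound of [1] up to logarithms. With arbitrary singular values it allows $r=\sqrt n/\mathrm{polylog}(n)$.
2. **Corruption.** The bound $\rho<1/2$ is optimal. At $\rho=1/2$, fill the corrupted entries from an independent copy of $\mathcal L_0$. The two copies then play symmetric roles.
3. **Scale.** Nothing depends on the weights $w_k$ or on the smallest singular values. The vectors $m_k$ may be strongly correlated.

## IV. Conclusions

For tensors with random singular vectors, one convex program finds the transform and removes gross errors, up to nearly linear tubal rank. The result is theoretical. We have not optimized the degree or the logarithmic factors, and the semidefinite program is too large for experiments. We leave open whether the stable rank condition is needed beyond rank $\sqrt n$, and whether redundant transforms can be handled.

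## Appendix

Let $T_k=\{U_kX^\top+X'V_k^\top\}$ be the tangent space of slice $k$. Let $P_k$ be the orthogonal projection onto it, and $P_k^\perp=I-P_k$. Put
$$F_k=U_kV_k^\top+\theta A_k,\qquad s=\theta/\sqrt{r_0}.$$
Part A gives deterministic conditions for a dual certificate. Part B constructs one without corruption. Part C adapts it to the corruption and proves Theorem 1.

### A. A Sum-of-Squares Certificate

Write $f\preceq f'$ if $f'-f$ is a sum of squares modulo (3), with all degrees bounded by an absolute constant. We take $D$ larger than every degree that occurs below.

Sums and products of polynomials $\succeq0$ are $\succeq0$. Inequalities between quadratic forms, and the Cauchy–Schwarz inequality, hold in this sense after polynomial substitution. In particular, $\langle\Psi a,b\rangle\preceq\|\Psi\|(|a|^2+|b|^2)/2$ for a fixed linear map $\Psi$.

**Lemma 1.** *Let $\mathcal Y=\mathcal K+\mathcal Z$, and put*
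$$R(v)=\mathcal K(v)\mathcal K(v)^\top-\sum_k\langle m_k,v\rangle^2F_kF_k^\top.$$
*Let $\varepsilon>0$ and $\Lambda\ge1$. Suppose that for all $l$, all $k\ne l$ and all $\delta\perp m_l$:*

- *(C1) $P_l\mathcal Y(m_l)=F_l$ and $\langle\mathcal Y(\delta),A_l\rangle=0$.*
- *(C2) $\|U_k^\top U_l\|$, $\|R(m_l)\|$ and $\|P_l^\perp\mathcal Z(m_l)\|$ are at most $\varepsilon$.*
- *(C3) $|P_l\mathcal Y(\delta)|\le\varepsilon\sqrt r|\delta|$, $\|\mathcal Z\|_{\rm u}\le\varepsilon\sqrt r$ and $\|\mathcal Y\|_{\rm u}\le\Lambda\sqrt r$.*
- *(C4) $\varepsilon^2r|v|^4-|R(v)|^2$ is a sum of squares in $v$.*

*Suppose also that $\max\{s,\Lambda\varepsilon\sqrt r/\theta\}\le10^{-8}\kappa^{-5}$. Then there are polynomials $\psi_0,\dots,\psi_d\succeq0$ with sum $1$, and a number $a_0>0$, such that*
$$g:=\frac{\nu+\theta-\langle\mathcal Y(q),A\rangle}{\theta}\succeq a_0\Big(\psi_0+\sum_{l=1}^d\psi_l\,|A\otimes q-A_l\otimes m_l|^2\Big).$$

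*Proof.* Put $\eta=10^{-6}\kappa^{-3}$. Since $\theta\le\sqrt r$, we have $\varepsilon\le10^{-8}\kappa^{-5}$. Define $\Xi=BB^\top$, $H_k=U_k\Sigma_kU_k^\top$ and
$$c_k=\langle m_k,q\rangle,\quad b_k=\langle H_k,\Xi\rangle,\quad x_k=c_k^2b_k,\quad z_k=c_k\langle A_k,A\rangle.$$

Modulo (3), the matrices $A$, $\Xi$, $CC^\top$ and $B^\top B$ have unit norm. Hence
$$\nu\preceq\sqrt r,\qquad 0\preceq x_k\preceq b_k\preceq1,\qquad \pm z_k\preceq1,$$
and $|A\otimes q-A_k\otimes m_k|^2=2(1-z_k)$. Applying Cauchy–Schwarz to $\langle\Sigma_k^{1/2}U_k^\top B,\Sigma_k^{1/2}V_k^\top C\rangle$ gives
$$z_k^2\preceq x_k,\qquad\text{and so}\qquad 1-x_k\preceq2(1-z_k). \tag{6}$$
The bounds on $M$ give
$$\sum_kx_k\preceq\sum_kc_k^2\preceq\kappa,\qquad (1-c_k^2)+(1-c_j^2)\succeq1/\kappa\quad(k\ne j). \tag{7}$$

*Step 1: a basic inequality.* For orthogonal projections $\Pi,\Pi'$, put
$$B'=\Pi B,\quad C'=\Pi'C,\quad \Xi'=B'B'^\top,\quad \nu'=(|B'|^2+|C'|^2)/2,$$
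$$x_k'=c_k^2\langle H_k,\Xi'\rangle,\quad X'=\sum_kx_k',\quad Q'=\sum_k(1-c_k^2)x_k'.$$
As before, $0\preceq x_k'\preceq1$ and $X'\preceq\kappa$. We claim that
$$\nu'-\langle\mathcal K(q),B'C'^\top\rangle\succeq-\theta\Big(1+\frac s2\Big)X'+\frac{\theta}{2s}Q'-2\kappa\varepsilon\nu'-\frac12\langle R(q),\Xi'\rangle. \tag{8}$$

Let $p_k=|U_k^\top B'|^2$. The left side is $\succeq(|B'|^2-|\mathcal K(q)^\top B'|^2)/2$. Also $F_kF_k^\top\le U_kU_k^\top+\theta(2+s)H_k$ as quadratic forms. So the left side is
$$\succeq\frac12\Big(|B'|^2-\sum_kc_k^2p_k\Big)-\theta\Big(1+\frac s2\Big)X'-\frac12\langle R(q),\Xi'\rangle.$$

Put $\pi_k=c_k^2(2-c_k^2)$, so that $0\preceq\pi_k\preceq1$ and $\sum_k\pi_k\preceq2\kappa$. Let $S=\sum_k\pi_kU_kU_k^\top$ and $\gamma=1+2\kappa\varepsilon$. Expanding the square and using (C2) gives $|SB'|^2\preceq\gamma\sum_k\pi_kp_k$. Hence
$$0\preceq|\gamma B'-SB'|^2\preceq\gamma^2|B'|^2-\gamma\sum_k\pi_kp_k.$$
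It follows that
$$|B'|^2-\sum_kc_k^2p_k\succeq\sum_kc_k^2(1-c_k^2)p_k-4\kappa\varepsilon\nu'.$$
Since $p_k\succeq(\theta/s)\langle H_k,\Xi'\rangle$, this proves (8).

*Step 2: a global bound.* Take $\Pi=\Pi'=I$. By (C3) and (C4), both $\langle\mathcal Z(q),A\rangle$ and $\langle R(q),\Xi\rangle$ are $\preceq\varepsilon\sqrt r$. So (8) gives $g\succeq\frac34-2\sum_kc_k^2x_k$. With $x=(x_k)_k$, the inequality $2c_k^2x_k\preceq c_k^4/(4\kappa)+4\kappa x_k^2$ yields
$$g\succeq\tfrac12-4\kappa|x|^2. \tag{9}$$

*Step 3: a bound that is exact at slice $l$.* Fix $l$. Write $c=c_l$, $z=z_l$, $\delta=q-cm_l$ and $h=A-cA_l$. Then $|\delta|^2+|h|^2=2(1-z)$.

Take $\Pi=I-U_lU_l^\top$ and $\Pi'=I-V_lV_l^\top$. Then $B'C'^\top=P_l^\perp A=P_l^\perp h$ and $x_l'=0$. Moreover,
$$\nu-\nu'-c\langle U_lV_l^\top,A\rangle=\tfrac12|V_l^\top C-cU_l^\top B|^2+\tfrac12(1-c^2)|U_l^\top B|^2.$$
Together with (C1), this gives
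$$\theta g\succeq\theta(1-z)+\frac\theta{2s}(1-c^2)b_l+\nu'-c\langle\mathcal Y(m_l),P_l^\perp A\rangle-\langle\mathcal Y(\delta),h\rangle. \tag{10}$$
We estimate the last two terms in two ways.

First, (C2) gives
$$\|\Pi\mathcal K(m_l)\|^2\le(1+s)^2\Big\|\sum_{k\ne l}G_{kl}^2U_kU_k^\top\Big\|+\varepsilon\le(1+s)^2\big((1-1/\kappa)^2+\kappa\varepsilon\big)+\varepsilon.$$
Therefore $\|P_l^\perp\mathcal Y(m_l)\|\le1-1/(2\kappa)$, and (10) implies
$$\theta g\succeq\nu'/(2\kappa)-\Lambda\sqrt r\,(1-z). \tag{11}$$

Second, the same two terms equal $-\langle\mathcal Y(q),P_l^\perp A\rangle-\langle P_l\mathcal Y(\delta),h\rangle$. By (C2) and (C3),
$$\langle P_l\mathcal Y(\delta),h\rangle\preceq\varepsilon\sqrt r(1-z),\qquad \langle\mathcal Z(q),P_l^\perp A\rangle\preceq\varepsilon\nu'+\varepsilon\sqrt r(1-z).$$
Expand $R(q)=c^2R(m_l)+cR_1(\delta)+R(\delta)$, where $R_1(\delta)=(R(m_l+\delta)-R(m_l-\delta))/2$. By (C4), the linear map $R_1$ has norm at most $2\varepsilon\sqrt r$ on $m_l^\perp$. By (6),
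$$|\Xi'|^2\preceq|\Xi-H_l|^2=2(1-b_l)\preceq4(1-z).$$
Using (C4) for $R(\delta)$, and $|\delta|^4\preceq|\delta|^2$, we obtain
$$\langle R(q),\Xi'\rangle\preceq2\varepsilon\nu'+9\varepsilon\sqrt r(1-z).$$

Now (8) and (10) give $\theta g\succeq\theta E-3\kappa\varepsilon\nu'-7\varepsilon\sqrt r(1-z)$, where
$$E=1-z-\Big(1+\frac s2\Big)X'+\frac1{2s}\big[(1-c^2)b_l+Q'\big].$$
Adding $6\kappa^2\varepsilon$ times (11) removes $\nu'$:
$$(1+6\kappa^2\varepsilon)\,g\succeq E-\eta(1-z). \tag{12}$$

To bound $E$, put $N'=\sum_{k\ne j}x_k'x_j'$. By (7),
$$x_lX'+N'\preceq3\kappa^2\big[(1-c^2)b_l+Q'\big].$$
Also $1/(6\kappa^2s)\ge4/\eta$. Let $t=(1-z)(1+\eta-x_l/2)$, so that $0\preceq t\preceq4$. Then
$$\begin{aligned}E&\succeq1-z-(1+s/2)X'+(4/\eta)(x_lX'+N')\\&=(1-z)(x_l/2-\eta)+t(1-X'+N')+(4/\eta-t)N'+X'(t-1-s/2+4x_l/\eta).\end{aligned}$$
The last three terms are $\succeq0$, because $s\le\eta$ and
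$$1-X'+N'=(1-X')^2+\sum_kx_k'(1-x_k'),$$
$$t-1=\eta-(1+\eta)z-(1-z)x_l/2\succeq\eta/2-3x_l/\eta.$$
The second line uses $z^2\preceq x_l$. So (12) gives $g\succeq(1-z)(x_l/4-2\eta)$. Since $1-z\preceq x_l(1-z)+2(1-x_l)$, we conclude that
$$g+4\eta(1-x_l)\succeq x_l(1-z_l)/8\qquad\text{for every }l. \tag{13}$$

*Step 4: gluing.* The vectors $\xi=qq^\top\otimes\Xi$ and $\xi_k=m_km_k^\top\otimes H_k$ have unit norm, and $x_k=\langle\xi_k,\xi\rangle$. The Gram matrix $\Gamma$ of the $\xi_k$ has off-diagonal entries in $[0,\varepsilon^2G_{kl}^2]$. Hence $\|\Gamma-I\|\le\kappa\varepsilon^2\le0.05$.

Put $y=\Gamma^{-1}x$ and $u=|y|^2$. The linear map $\xi\mapsto y$ sends $\xi_k$ to $e_k$ and has squared norm at most $1.1$. Thus
$$u\preceq1.1,\qquad |y-e_k|^2\preceq2.2(1-x_k).$$
Define
$$\psi_0=(1-u)^2,\qquad\psi_l=(2-u)y_l^2,\qquad\Delta=\psi_0+\sum_{l\ge1}\psi_l(1-x_l).$$
The $\psi_l$ are $\succeq0$ and sum to $1$, so $0\preceq\Delta\preceq1$. For each $k$,
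$$\psi_0=\langle y-e_k,y+e_k\rangle^2\preceq10(1-x_k),\qquad\sum_{l\ne0,k}\psi_l\preceq5(1-x_k).$$
Hence $\Delta\preceq16(1-x_k)$.

By (6) and (13), we now have $g+4\eta(1-x_l)\succeq x_l\Delta/256$. In particular $g+4\eta\succeq0$. For $\mu\in[0,1]$, inequality (9) and $|x|^2\preceq2u$ therefore give
$$g+4\eta\succeq\mu\Delta(g+4\eta)\succeq\mu\Delta(\tfrac12-8\kappa u).$$
Multiply these inequalities by $\psi_l$ and $\psi_0$ respectively, and add:
$$g+4\eta\Delta\succeq\Delta\Big[\frac1{256}\sum_{l\ge1}\psi_lx_l+\mu\psi_0\big(\tfrac12-8\kappa u\big)\Big].$$

We have $\sum_lx_ly_l=y^\top\Gamma y\succeq0.9u$. Expanding $\sum_lx_l(y_l-0.9u/\kappa)^2\succeq0$ then gives $\sum_lx_ly_l^2\succeq0.81u^2/\kappa$. Also $\psi_l\succeq0.9y_l^2$ and $1-2u\preceq\psi_0\preceq1$. So the bracket is
$$\succeq\frac{u^2}{400\kappa}-9\mu\kappa u+\frac\mu2\succeq\frac\mu2-8100\mu^2\kappa^3.$$
For $\mu=1/(32400\kappa^3)$ this exceeds $5\eta$. Hence $g\succeq\eta\Delta$.

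Finally, $\psi_0\preceq\Delta$, and (13) gives
$$\sum_{l\ge1}\psi_l(1-z_l)\preceq\sum_{l\ge1}\psi_lx_l(1-z_l)+2\Delta\preceq8(g+4\eta\Delta)+2\Delta.$$
Since $\Delta\preceq g/\eta$, the lemma follows. ∎

### B. The Certificate without Corruption

Put $\varepsilon_0=\sqrt{r/n}$. Write $a\lesssim b$ if $a\le\zeta^{O(1)}b$ with an absolute exponent. For random quantities, this is to hold outside an event of probability smaller than any prescribed power of $1/n$. Condition (5) implies $d\le n^2$, so all union bounds below are harmless. Constants depending on $\rho$ are absorbed by taking $n$ large.

In this part we assume that $s\le1$ and that $\varepsilon_0$ is below a sufficiently large absolute power of $1/\zeta$. The exponents obtained do not depend on $\alpha_1,\alpha_2,\alpha_3$. We use four standard facts, for matrices of size polynomial in $n$.

- **Random signs** [21]. For fixed $X_j$ and independent signs, $\|\sum_j\pm X_j\|^2\lesssim\|\sum_jX_jX_j^\top\|+\|\sum_jX_j^\top X_j\|$. This also holds in expectation.
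- **Chernoff** [21]. A sum $S$ of independent positive semidefinite matrices of norm at most $b$ satisfies $\|S\|\lesssim\|\mathbb ES\|+b$. By truncation, it suffices that the bound $b$ hold with high probability. If it holds surely and $\mathbb ES=pI$, then $S\ge pI/2$ except with probability $\dim\cdot e^{-p/(8b)}$.
- **Decoupling** [22]. Let $\omega_k$ be independent, with independent copies $\tilde\omega_k$. In any norm, tail bounds for $\sum_{k\ne l}f_{kl}(\omega_k,\tilde\omega_l)$ transfer to $\sum_{k\ne l}f_{kl}(\omega_k,\omega_l)$, up to absolute constants. We take $\omega_k=(U_k,V_k)$.
- **Concentration** [23]. A $1$-Lipschitz function of $\omega_k$ deviates from its mean by $\lesssim n^{-1/2}$. For a fixed linear map $\Psi$ and independent uniform unit vectors $u,v\in\mathbb R^n$, we have $|\Psi u|\lesssim|\Psi|/\sqrt n$, and hence $|\Psi(uv^\top)|\lesssim|\Psi|/n$.

Concentration and a net give $\|U_k^\top U_l\|\lesssim\varepsilon_0$ for $k\ne l$. Randomizing the signs of the columns of $U_k$ gives $|\langle X,A_k\rangle|\lesssim|X|/n$ for fixed $X$.

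**Lemma 2.** *Let each of $(X_k)$ and $(X_k')$ be one of the families $(F_k)$ and $(\sqrt rA_k)$. Uniformly in the coefficients $a$,*
$$\Big|\sum_{k\ne l}a_{kl}X_kX_l'^\top\Big|\lesssim\varepsilon_0\sqrt r|a|,\qquad\big\|(\langle X_k,X_l'\rangle1_{k\ne l})_{kl}\big\|\lesssim\varepsilon_0\sqrt r, \tag{14}$$
$$\Big|P_l\sum_{k\ne l}a_kX_k\Big|\lesssim\varepsilon_0\sqrt r|a|\quad\text{for each }l. \tag{15}$$
*For a fixed vector $a$ with $|a|^2\le\kappa$,*
$$\Big\|\sum_ka_kF_k\Big\|\lesssim1,\qquad\Big\|\sum_{k\ne l}a_ka_lF_kF_l^\top\Big\|\lesssim\varepsilon_0. \tag{16}$$

*Proof.* Let $X^{[j]}=[X_1e_j,\dots,X_de_j]$. Given the $V_k$, its columns are independent, have uniform directions, and have length $\lesssim\varepsilon_0$. Chernoff gives $\|X^{[j]}\|\lesssim\varepsilon_0$.

The two operators in (14) are the $k\ne l$ parts of $\sum_jX^{[j]}\otimes X'^{[j]}$ and $\sum_jX^{[j]\top}X'^{[j]}$. After decoupling, the two families are independent. Multiplying each $X'^{[j]}$ by an independent sign then preserves the joint law. So both operators have norm $\lesssim\sqrt n\,\varepsilon_0^2=\varepsilon_0\sqrt r$.

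The first bound in (14) also holds for the transposed families. Since $|P_lN|\le|F_l^\top N|+|F_lN^\top|$, this gives (15).

Random signs on the $F_k$ give the first bound in (16). After decoupling, the second sum is $N\tilde N^\top-\sum_ka_k^2F_k\tilde F_k^\top$, where $N=\sum_ka_kF_k$ and tildes denote independent copies. Both $N$ and $\tilde N$ have norm $\lesssim1$ and columns of length $\lesssim\varepsilon_0$. Random signs on the columns of $\tilde N$ give $\|N\tilde N^\top\|\lesssim\varepsilon_0$. Finally, $\|F_k\tilde F_k^\top\|\le4\|V_k^\top\tilde V_k\|\lesssim\varepsilon_0$. ∎

Put $\mathcal K_0=\sum_kF_k\otimes m_k$. By (14), $\|\mathcal K_0\|_{\rm u}\lesssim\sqrt r$, and the Gram matrix of the $A_k$ is within $\lesssim n^{-1/2}$ of $I$. Define
$$\mathbb T=\Big\{\sum_kt_k\otimes m_k:\ t_k\in T_k^+\Big\},\qquad T_k^+=T_k+\mathrm{span}(A_1,\dots,A_d).$$
Adding a tensor orthogonal to $\mathbb T$ preserves (C1).

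**Lemma 3.** *There is a tensor $\mathcal Z$ such that $\mathcal Y_0=\mathcal K_0+\mathcal Z$ satisfies (C1) and*
$$\|\mathcal Z\|_{\rm u}\lesssim\varepsilon_0\sqrt r,\qquad\|P_k^\perp\mathcal Z(m_k)\|\lesssim\varepsilon_0,\qquad\|\mathcal Y_0\|_\infty\lesssim\sqrt r/n.$$
*Moreover, every standard basis tensor $\mathfrak e$ satisfies $|P_{\mathbb T}\mathfrak e|\lesssim\varepsilon_0$.*

*Proof.* We prescribe $\mathcal Z(m_k)=Z_k'+Z_k''$ on the basis $(m_k)$. As $\|M^{-1}\|^2\le\kappa$, the first bound follows once the matrix with vectorized rows $Z_k'+Z_k''$ has norm $\lesssim\varepsilon_0\sqrt r$.

*First correction.* Write $\mathcal K_0(m_k)=F_k+N_k$, with $N_k=\sum_{l\ne k}G_{kl}F_l$. Set
$$Z_k'=\tau^{-1}P_k^\perp N_k-N_k,\qquad\tau=(1-r/n)^2.$$
Then $P_k(F_k+N_k+Z_k')=F_k$. By (16), $\|P_k^\perp Z_k'\|\lesssim\varepsilon_0^2$.

Decouple the $P_k$ from the $F_l$, and condition on the $F_l$. The rows $Z_k'$ become independent and centered, with length $\lesssim\varepsilon_0\sqrt r$.

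To bound their covariance, let $\Pi$ be a uniform projection of rank $r$. Its covariance is scalar on the traceless symmetric matrices, by irreducibility, and has trace at most $r$. So $\mathrm{Var}\langle\Pi,S\rangle\le4r|S|^2/n^2$. Applying this to the left and right projections, and tensorizing the variance, gives $\mathrm{Var}\langle Z_k',X\rangle\lesssim r|X|^2/n^2$. Chernoff now shows that the matrix with rows $Z_k'$ has squared norm $\lesssim dr/n^2+\varepsilon_0^2r\lesssim\varepsilon_0^2r$.

*Second correction.* The rest of (C1) says that $\langle\mathcal Y_0(m_k),A_j\rangle=G_{kj}\langle F_j,A_j\rangle$ for all $k,j$. The current residual is
$$\varrho_{kj}=\langle F_k+N_k+Z_k',A_j\rangle-G_{kj}\langle F_j,A_j\rangle=\sum_{l\ne j}G_{kl}\langle F_l,A_j\rangle+\langle Z_k',A_j\rangle.$$
We have $\varrho_{kk}=0$. By (14) and the preceding bound, $\|\varrho\|\lesssim\varepsilon_0\sqrt r$. For $j\ne k$, we can also write
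$$\varrho_{kj}=\langle F_k+\tau^{-1}P_k^\perp(N_k-G_{kj}F_j),A_j\rangle+G_{kj}\langle\tau^{-1}P_k^\perp F_j-F_j,A_j\rangle.$$
In the first inner product, the left matrix is independent of $A_j$, so this term has size $\lesssim\sqrt r/n$. The second inner product is a centered $O(1)$-Lipschitz function of $\omega_k$, so it has size $\lesssim n^{-1/2}$. Hence each row $\varrho_k$ has length $\lesssim\varepsilon_0$.

Set $Z_k''=-P_k^\perp\sum_{l\ne k}\beta_{kl}A_l$, where
$$\sum_{l\ne k}\beta_{kl}\langle P_k^\perp A_l,A_j\rangle=\varrho_{kj}\qquad(j\ne k).$$
By (14) and (15), the matrix of this system is within $\lesssim\varepsilon_0$ of $I$. So the system is solvable, (C1) holds, and $|\beta_k-\varrho_k|\lesssim\varepsilon_0^2$. By (15) again,
$$|Z_k''|\lesssim\varepsilon_0,\qquad\Big|Z_k''+\sum_l\varrho_{kl}A_l\Big|\lesssim\varepsilon_0^2.$$
The matrix with rows $Z_k''$ therefore has norm $\lesssim\|\varrho\|+\sqrt d\,\varepsilon_0^2\lesssim\varepsilon_0\sqrt r$. This proves the first two bounds.

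*Entrywise bounds.* The construction commutes with the rotations $(U_k,V_k)_k\mapsto(OU_k,O'V_k)_k$. So the law of each frontal slice of $\mathcal Y_0$ is invariant under left and right rotations. Each slice has Frobenius norm $\lesssim\sqrt r$, and concentration gives $\|\mathcal Y_0\|_\infty\lesssim\sqrt r/n$.

The law of $T_k^+$ has the same invariance, and its dimension is at most $2nr+d$. So $|P_{T_k^+}(e_ie_j^\top)|\lesssim\varepsilon_0$. For $\mathcal T=\sum_kt_k\otimes m_k\in\mathbb T$, Cauchy–Schwarz then gives
$$\|\mathcal T\|_\infty\lesssim\varepsilon_0\|M\|\Big(\sum_k|t_k|^2\Big)^{1/2}\le\kappa\varepsilon_0|\mathcal T|.$$
This is the last claim. ∎

### C. Proof of Theorem 1

Choose $\alpha_1$ so that $\|\mathcal Y_0\|_\infty\le\lambda/\zeta$. Condition on the $U_k,V_k$ for which the estimates of Part B hold.

*Step 1: matching the corrupted entries.* We use a variant of the sign derandomization and least squares certificate of [2]. Split $\Omega^c$ at random into $\Omega_1$ and $J$, so that each entry lies independently in $\Omega$, $\Omega_1$ or $J$ with probabilities $\rho$, $\frac12$ and $\frac12-\rho$.

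Let $\chi$ equal $1$ on $\Omega$, $-2\rho$ on $\Omega_1$, and $0$ on $J$. Given $J$, its entries are independent, centered and bounded by $1$.

By Lemma 3 and Chernoff, the operator $\mathcal H=P_{\mathbb T}P_JP_{\mathbb T}$ is at least $(1-2\rho)I/4$ on $\mathbb T$. With $\circ$ denoting the entrywise product, put
$$\mathcal W=(I-P_J\mathcal H^{-1}P_{\mathbb T})\big(\chi\circ(\lambda\mathcal M-\mathcal Y_0)\big),\qquad\mathcal Y=\mathcal Y_0+\mathcal W.$$
Then $\mathcal W\perp\mathbb T$, so $\mathcal Y$ satisfies (C1).

On $\Omega_1$, the entries of $\mathcal Y$ have size at most $(2\rho+2/\zeta)\lambda$. On $J$, Hoeffding's inequality and $|P_{\mathbb T}\mathfrak e|\lesssim\varepsilon_0$ show that the entries of $\mathcal W$ have size $\lesssim\varepsilon_0\lambda$. Hence
$$\mathcal Y=\lambda\mathcal M\ \text{ on }\Omega,\qquad|\mathcal Y_{ijk}|<\lambda\ \text{ off }\Omega. \tag{17}$$

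*Step 2: comparison with Gaussian noise.* Let $\mathcal G$ be a standard Gaussian tensor. Every seminorm $p$ that is fixed given the $U_k,V_k$ satisfies
$$p(\mathcal W)\lesssim\lambda\,\mathbb Ep(\mathcal G). \tag{18}$$
Indeed, given $J$ we have $\mathcal W=\Phi\chi$ for a linear map with $\|\Phi\|\lesssim\lambda$. Symmetrization and contraction [24] give $\mathbb Ep(\Phi\chi)^k\le\mathbb Ep(\sqrt{2\pi}\,\Phi\mathcal G)^k$. The tensor $\|\Phi\|\mathcal G$ has the law of $\Phi\mathcal G$ plus an independent centered Gaussian tensor. Jensen's inequality therefore lets us replace $\Phi$ by $\|\Phi\|$. Gaussian moment comparison [24] gives $(\mathbb Ep(\mathcal G)^k)^{1/k}=O(\sqrt k)\,\mathbb Ep(\mathcal G)$. Markov's inequality with $k=\lceil\log n\rceil$ proves (18).

Write $\mathcal W^{[j]}=\mathcal W(:,j,:)\in\mathbb R^{n\times d}$. We apply (18) to three seminorms.

- Let $p_1(\mathcal W)=\max_{|v|=1}\|\mathcal W(v)\|$. A net argument gives $\mathbb Ep_1(\mathcal G)\lesssim\sqrt n$.

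- Let $p_2(\mathcal W)=\|\sum_j\mathcal K_0^{[j]}\otimes\mathcal W^{[j]}\|$. This operator sends $v\otimes v$ to $\mathcal K_0(v)\mathcal W(v)^\top$. The proof of Lemma 2 gives $\|\mathcal K_0^{[j]}\|\lesssim\varepsilon_0$, so random signs give $\mathbb Ep_2(\mathcal G)\lesssim n\varepsilon_0$.

- Let $p_3(\mathcal W)$ be the least $t\ge0$ such that $t^4|v|^4-|\mathcal W(v)\mathcal W(v)^\top|^2$ is a sum of squares. For $f(W)=|WW^\top|^2$,
$$\tfrac12f(W+H)+\tfrac12f(W-H)-f(W)=|WH^\top+HW^\top|^2+2|W^\top H|^2+|HH^\top|^2.$$
So $p_3^4$ is convex and $p_3$ is a seminorm. We have $\mathcal G(v)\mathcal G(v)^\top=n|v|^2I+\Psi(v\otimes v)$, where $\Psi$ is $\sum_j\mathcal G^{[j]}\otimes\mathcal G^{[j]}$ minus its mean. Thus $p_3(\mathcal G)^4\le2n^3+2\|\Psi\|^2$. Symmetrization and random signs give $\mathbb E\|\Psi\|\lesssim n^{3/2}$. Hence $\mathbb Ep_3(\mathcal G)\lesssim n^{3/4}$.

Since $\alpha_1$ is now fixed, $\lambda\lesssim\sqrt r/n$. Therefore
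$$p_1(\mathcal W)\lesssim\varepsilon_0,\qquad p_2(\mathcal W)\lesssim\varepsilon_0\sqrt r,\qquad p_3(\mathcal W)^2\lesssim\varepsilon_0\sqrt r. \tag{19}$$

*Step 3: the hypotheses of Lemma 1.* Take $\mathcal K=\mathcal K_0+\mathcal W$. Then
$$R(v)=\sum_{k\ne l}\langle m_k,v\rangle\langle m_l,v\rangle F_kF_l^\top+\mathcal K_0(v)\mathcal W(v)^\top+\mathcal W(v)\mathcal K_0(v)^\top+\mathcal W(v)\mathcal W(v)^\top.$$
The remaining conditions hold with $\Lambda=\zeta^a$ and $\varepsilon=\Lambda\varepsilon_0$, for an absolute constant $a$:

- (C2) follows from $\|U_k^\top U_l\|\lesssim\varepsilon_0$, (16), Lemma 3 and the bound on $p_1$.
- (C3) follows from (15), Lemma 3, and the inequalities $|P_l\mathcal W(\delta)|\le2\sqrt r\,p_1(\mathcal W)|\delta|$ and $\|\mathcal W\|_{\rm u}\le\sqrt n\,p_1(\mathcal W)$.
- For (C4), the first three terms of $R(v)$ are images of $v\otimes v$ under linear maps of norm $\lesssim\varepsilon_0\sqrt r$, by (14) and (19). The fourth is controlled by $p_3$.

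Choose $\alpha_2=2a+6$, so that $\Lambda\varepsilon\sqrt r/\theta=\zeta^{-6}$. Then choose $\alpha_3\ge2\alpha_2+12$ sufficiently large. By (5), $s\le\zeta^{-6}$ and $\varepsilon_0^2\le\zeta^{-\alpha_3}$. This justifies all the smallness assumptions above, and Lemma 1 applies.

*Step 4: optimality and uniqueness.* Let $(\mathcal L,\mathcal S)$ be feasible for (1), and let $\tilde{\mathbb E}$ attain $\|\mathcal L\|_\theta$. Then
$$\|\mathcal L\|_\theta+\lambda\|\mathcal S\|_1=\langle\mathcal Y,\mathcal X\rangle+\theta\,\tilde{\mathbb E}g+\big(\lambda\|\mathcal S\|_1-\langle\mathcal Y,\mathcal S\rangle\big).$$
The last two terms are nonnegative, by Lemma 1 and (17). By (C1), $\langle\mathcal Y,A_k\otimes m_k\rangle=\|A_k\|_*+\theta$. So the representation (2), together with $\mathcal S_0$, has cost exactly $\langle\mathcal Y,\mathcal X\rangle$ and is optimal.

At any minimizer, both terms vanish. By (17), $\mathcal S$ is then supported on $\Omega$. By Lemma 1,
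$$\tilde{\mathbb E}\psi_0=0,\qquad\tilde{\mathbb E}\big[\psi_l\,|A\otimes q-A_l\otimes m_l|^2\big]=0\quad(l\ge1).$$
The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ gives
$$\mathcal L=\sum_{l\ge0}\tilde{\mathbb E}[\psi_l\,A\otimes q]=\sum_{l\ge1}(\tilde{\mathbb E}\psi_l)\,A_l\otimes m_l\in\mathbb T.$$
Thus $\mathcal L-\mathcal L_0=\mathcal S_0-\mathcal S$ lies in $\mathbb T$ and vanishes on $J$. Since $\mathcal H$ is invertible on $\mathbb T$, this difference is zero. This proves (a).

The tensors $A_l\otimes m_l$ are linearly independent, so $\tilde{\mathbb E}\psi_l=w_l$. Finally,
$$|q^{\otimes4}-m_l^{\otimes4}|^2=2(1-c_l^4)\preceq4|A\otimes q-A_l\otimes m_l|^2.$$
The same Cauchy–Schwarz argument gives $\tilde{\mathbb E}q^{\otimes4}=\sum_lw_lm_l^{\otimes4}$, which is (b). ∎
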